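# Non-interacting fermions with random matrix kernels: sine, Airy, Bessel and Painlevé II

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely many non-interacting fermions on an interval at zero temperature. We ask when their positions are, after a change of variable, a limit of unitary invariant random matrix ensembles. For continuous potentials bounded below by a polynomial at infinity, and separated boundary conditions, there are exactly four families. Three give the sine, Airy and Bessel kernels. The fourth is an inverted quartic potential with a wall, for one boundary condition at infinity and one filling. Its kernel is the Painlevé II soft/hard edge kernel of Claeys and Kuijlaars, which we thereby expand in analytically continued bound states of the quartic oscillator. In particular, the soft/hard crossover kernel of fermions in a truncated linear potential is not a limit of unitary ensembles, and a wall $x^{-\gamma}$ gives such a limit only for $\gamma=2$.

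## 1. Introduction and main results

### 1.1 General introduction and motivations

Free fermions in a harmonic trap reproduce the eigenvalues of the Gaussian unitary ensemble, and two other classical traps reproduce the Laguerre and Jacobi ensembles [1, 2]. In each case a change of variable $\lambda=f(x)$ turns the ground state probability into
$$\frac1{Z}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i w(\lambda_i).\tag{1}$$
We call (1), with any weight $w$, a *unitary ensemble*.

Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [1] studied this correspondence near a wall. They observed that the infinite Fermi sea in a $1/x^2$ potential has exactly the Bessel kernel. They also computed the kernel of a $1/x$ wall, and a kernel $K_1^\ell$ describing a soft edge that meets a hard wall. Random matrix theory has its own kernel for such a meeting, obtained by Claeys and Kuijlaars [3] in terms of Painlevé II.

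Is $K_1^\ell$ a random matrix kernel in some variable? Is the Painlevé II kernel that of a Fermi gas? We answer both questions by determining which infinite Fermi seas are limits of unitary ensembles.

For infinite systems, earlier work goes in the other direction and derives the sine, Airy and Bessel kernels as local limits of spectral projectors [2, 4, 5]. At finite $N$, further traps satisfying (1) are known [6]. We use one of them, the quasi-exactly solvable sextic oscillator [7]. Its relation to a matrix model and its degeneration to the confining quartic oscillator appear in [8], and its symmetry $x\to ix$ appears in [9].

The closest antecedents of our Painlevé II result are the differential operator commuting with the Airy kernel [10] and the work of Connes and Moscovici [11], who find a copy of the prolate spectrum outside the usual interval. We are not aware of an earlier classification of infinite seas, or of an identification of the Painlevé II kernel as a Fermi projector.

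### 1.2 Main results

We set $\hbar^2/2m=1$. Let $V$ be real and continuous on an open interval $I$. Let $H=-\partial_x^2+V$ be self-adjoint on $L^2(I)$ with *separated* boundary conditions: the Wronskian of any two functions in its domain vanishes at each endpoint. Near an infinite endpoint we assume
$$V(x)\ge -C|x|^m\quad\text{for some }C,m.\tag{2}$$
Nothing is assumed about $V$ at a finite endpoint.

The ground state with Fermi energy $\mu$ is the determinantal process whose kernel $K$ is that of $P=\mathbf 1(H\le\mu)$. The sea is *infinite* if $P$ has infinite rank. A *change of variable* is a real $C^2$ function $f$ on $I$ with $f'>0$.

#### 1.2.1 The inverted quartic potential

Consider a potential $(\nu^2-\frac14)/x^2+U(x)$ on $(0,\infty)$, with $\nu>-1$ and $U$ an even polynomial. A *$\nu$-wall* is the boundary condition at $0$ that selects, at energy $E$, the solution
$$\phi_E(x)=x^{\nu+1/2}F_E(x^2),\qquad F_E\text{ entire},\quad F_E(0)=1.$$
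The ordinary hard wall is $\nu=\frac12$. For $s\in\mathbb R$ put
$$V_{\nu,s}(x)=\frac{\nu^2-\frac14}{x^2}-16x^4-8sx^2,\qquad \theta(x)=\tfrac43x^3+sx-\tfrac\pi2\left(\nu+\tfrac12\right).\tag{3}$$
This potential requires a boundary condition at infinity. Functions in its maximal domain satisfy $xu(x)=c_1\sin\theta+c_2\cos\theta+o(1)$, and a boundary condition fixes the ratio $c_1:c_2$. Let $H_{\nu,s}$ be the operator with a $\nu$-wall and $c_2=0$.

Let $\epsilon_0<\epsilon_1<\cdots$ be the levels of the *confining* quartic oscillator with a $\nu$-wall,
$$\tilde H=-\partial_y^2+\frac{\nu^2-\frac14}{y^2}+16y^4-8sy^2 .\tag{4}$$
We write $K^{\rm II}_{\nu,s}$ for the kernel of [3], recalled in Section 4.2.

**Theorem 1.** *Let $\nu>-1$ and $s\in\mathbb R$. The spectrum of $H_{\nu,s}$ in $(-\infty,-\epsilon_0]$ is exactly $\{-\epsilon_k:k\ge0\}$. The Fermi sea that fills these levels has the kernel*
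$$\sum_{k\ge0}\frac{\phi_{-\epsilon_k}(x)\,\phi_{-\epsilon_k}(y)}{\int_0^\infty\phi_{-\epsilon_k}^2}=2\sqrt{xy}\;K^{\rm II}_{\nu,s}(x^2,y^2).\tag{5}$$

Up to a constant, $\phi_{-\epsilon_k}$ is the $k$-th bound state of (4) continued to the imaginary axis. For $\nu=0$, (4) is the operator of [10] in another variable. The proof obtains this sea as a local limit of ordinary confining traps.

#### 1.2.2 Classification

**Theorem 2.** *Consider an infinite Fermi sea with $V$ continuous and satisfying (2), and with separated boundary conditions. The following are equivalent.*

**(A)** *For some change of variable $f$, the correlation functions of the points $f(x_i)$ are pointwise limits on $f(I)$ of those of a sequence of unitary ensembles.*

**(B)** *For some change of variable $f$ and real functions $A,B$,*
$$K(x,y)=\frac{A(x)B(y)-A(y)B(x)}{f(x)-f(y)}.\tag{6}$$

**(C)** *Up to an affine change of $x$, the corresponding rescaling of energies, and a shift of energies, the system is one of the following, with $\nu>-1$ and $s\in\mathbb R$.*

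| $I$ | Hamiltonian | Filling | Kernel |
|---|---|---|---|
| $\mathbb R$ | $V=0$ | $\mu>0$ | sine |
| $\mathbb R$ | $V=x$ | any $\mu$ | Airy |
| $(0,\infty)$ | $V=(\nu^2-\frac14)/x^2$, $\nu$-wall | $\mu>0$ | Bessel |
| $(0,\infty)$ | $H_{\nu,s}$ | last occupied level $-\epsilon_0$ | Painlevé II |

#### 1.2.3 Truncated and singular potentials

The kernel $K_1^\ell$ of [1] corresponds to $V=x$ on $(-\infty,0)$, with a hard wall and $\mu=-\ell$. This system is not in the table. Hence $K_1^\ell$ satisfies neither (A) nor (B) for any finite $\ell$, although both of its limits $\ell\to\pm\infty$ do. The same conclusion holds for repulsive walls $x^{-\gamma}$ with $0<\gamma\ne2$ and $\mu>0$, and for the inverted parabola kernel of [12].

Section 2 derives a differential system from (6), and Section 3 studies it at the endpoints. Section 4 proves Theorem 1, independently of Sections 2.2 and 3. Section 5 proves Theorem 2. Two auxiliary arguments are in the appendices.

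## 2. Determinantal structure at $T=0$

### 2.1 General framework

Appendix A shows that $K$ is real, symmetric and $C^2$, that $K(\cdot,y)$ lies in the domain of $H$, and that
$$(\partial_x^2-V(x))K(x,y)=(\partial_y^2-V(y))K(x,y).\tag{7}$$
We use the Liouville–Green asymptotics and three standard facts [13].

- If the sea is infinite, some endpoint is *oscillatory*: solutions at energy $\mu$ have infinitely many zeros near it.
- The spectrum is discrete and simple if each endpoint is either of limit circle type or non-oscillatory at every energy. A potential behaving like $-x^3$ or $-x^4$ at $+\infty$ is of limit circle type there.
- If the spectrum is discrete and bounded below, the $k$-th eigenfunction has $k$ zeros, $k=0,1,\dots$

### 2.2 A differential system

Suppose that the sea is infinite and that (6) holds. Write $\Phi=(A,B)^T$, $\lambda=f(x)$, $\xi=f(y)$ and $u\wedge v=u_1v_2-u_2v_1$. The following local step is of the same kind as the finite-rank calculations in [6, 7] and the calculation for convolution kernels in [14].

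**Lemma 1.** *There are a real polynomial $p$ of degree at most 4, a real traceless $2\times2$ matrix polynomial $\Sigma$ of degree at most 2, and a constant $c$, such that $\Phi(x)=\sqrt{f'(x)}\,\Psi(\lambda)$ and*
$$f'^2=p(\lambda),\qquad p\,\Psi'=\Sigma\Psi,\qquad V=c+\frac{4pp''-3p'^2}{48p}-\frac{\det\Sigma}{p}.\tag{8}$$

*Proof.* The functions $A,B$ are combinations of the functions $(f-f(y))K(\cdot,y)$, so they are $C^2$. The six functions $f^jA,f^jB$, $0\le j\le2$, are linearly independent. Otherwise $\Phi$ would be a scalar function times a polynomial vector in $f$, and $K$ would have finite rank. Let $\mathcal S$ be their span, and put
$$Z(x;\xi)=2f'^2\Phi+(\xi-\lambda)(2f'\Phi'+f''\Phi)+(\xi-\lambda)^2(\Phi''-V\Phi).$$
Multiplying (7) by $(\lambda-\xi)^3$ gives
$$Z(x;\xi)\wedge\Phi(y)=\Phi(x)\wedge Z(y;\lambda).$$
For each $y$ the right side belongs to $\mathcal S$. By independence, so does each component of each coefficient of the polynomial $\xi\mapsto Z(x;\xi)$. Thus $Z(x;\xi)=T(\lambda,\xi)\Phi(x)$, where the matrix $T$ has degree at most 2 in each variable.

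Substituting, and using independence again, gives $T(\lambda,\xi)=\operatorname{adj}T(\xi,\lambda)$. Therefore
$$T=t(\lambda,\xi)\,\mathrm{Id}+2(\xi-\lambda)S(\lambda,\xi),$$
where $t$ and $S$ are invariant under $\lambda\leftrightarrow\xi$, and $S$ is traceless of degree at most 1 in each variable. Define $p(\lambda)=\frac12t(\lambda,\lambda)$ and $\Sigma(\lambda)=S(\lambda,\lambda)$. Then, for some constant $c$,
$$t=2p+(\xi-\lambda)p'+(\xi-\lambda)^2\left(\tfrac16p''-c\right),\qquad S=\Sigma+\tfrac12(\xi-\lambda)\Sigma'.$$
Indeed, the expression given for $t$ is a symmetric biquadratic, and a symmetric biquadratic is determined by its diagonal up to a multiple of $(\xi-\lambda)^2$.

Comparing powers of $\xi-\lambda$ gives $f'^2=p$, hence $f''=p'/2$, and
$$f'\Phi'=\left(\tfrac14p'+\Sigma\right)\Phi,\qquad \Phi''-V\Phi=\left(\tfrac16p''-c+\Sigma'\right)\Phi .$$
The first equation is $p\Psi'=\Sigma\Psi$. Differentiating it gives $\Phi''=[\frac14p''+\Sigma'+(\Sigma^2-p'^2/16)/p]\Phi$. Since $\Sigma^2=-\det\Sigma$, the formula for $V$ follows. ∎

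In particular, $\Psi$ is analytic and nowhere zero on $f(I)$, and its direction is not constant. The density is governed by
$$r(\lambda):=\Sigma\Psi\wedge\Psi=f'(x)K(x,x),\qquad r'=\Sigma'\Psi\wedge\Psi.\tag{9}$$

## 3. Behaviour at the endpoints

We keep the assumptions of Section 2.2.

### 3.1 The effect of the boundary condition

On either side of $\lambda=0$, the substitution
$$\lambda\to-1/\lambda,\qquad p\to p/\lambda^4,\qquad \Sigma\to\Sigma/\lambda^2,\qquad\Psi\to\Psi\tag{10}$$
preserves (6), (8), (9) and $r/(1+\lambda^2)$. Here one uses that $4pp''-3p'^2$ is, up to a constant, the Hessian of the binary quartic $p$. Using also translations and reflections, we may assume near any given endpoint that $\lambda\downarrow0$.

**Lemma 2.** *At such an endpoint $r\to0$, and:*

(a) *$p(0)=0$;*

(b) *$\det\Sigma(0)\le0$;*

(c) *if the endpoint is finite, it is not oscillatory;*

(d) *if $f=x^2$, then $\Psi=\lambda^{\nu/2}G(\lambda)$ with $G$ entire, $G(0)\neq0$ and $\nu>-1$, and the endpoint is a $\nu$-wall.*

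*Proof.* By (6), the Wronskian of $K(\cdot,y_1)$ and $K(\cdot,y_2)$ at $x$ is
$$\frac{f'(x)(\xi_1-\xi_2)}{(\lambda-\xi_1)(\lambda-\xi_2)}\Big[K(x,y_1)K(x,y_2)-K(x,x)K(y_1,y_2)\Big],$$
and it tends to zero. Suppose $r/(1+\lambda^2)$ stayed away from zero along a sequence $x_n$ tending to the endpoint. Then
$$K(y_1,y_2)=\lim_n \frac{K(x_n,y_1)K(x_n,y_2)}{K(x_n,x_n)}\qquad(y_1\ne y_2),$$
and $K$ would have rank at most one. Hence $r\to0$.

(a) If $p(0)\ne0$, then $\Psi$ is analytic and nonzero at $0$, and $K(x,x)\to0$. By Cauchy–Schwarz, $K(x,y)\to0$ for all $y$. So $\Psi(0)\wedge\Psi(\xi)\equiv0$, which is impossible.

(b) If $\det\Sigma(0)>0$, the quadratic form $v\mapsto\Sigma v\wedge v$ is definite near $0$. Then (9) gives $|r'|\le C|r|$, and $r$ cannot tend to zero.

(c) At a finite endpoint $x_0$ the integral $\int_0d\lambda/\sqrt p$ converges, so the root is simple. Then $f$ is even and analytic about $x_0$, and
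$$V=\frac{\kappa^2-\frac14}{(x-x_0)^2}+O(1),\qquad \kappa^2=-\frac{4\det\Sigma(0)}{p'(0)^2}\ge0 .$$
Sturm comparison with Bessel's equation of order zero excludes oscillation.

(d) Here $4\lambda\Psi'=\Sigma\Psi$, with exponents $\pm\kappa/2$ at $0$, where $\kappa\geq0$. Moreover $\Psi\in L^2(d\lambda)$ near $0$, because $K(\cdot,y)\in L^2$.

- If $\kappa\ge1$, this selects the exponent $\kappa/2$.
- If $0<\kappa<1$, write $\Psi=\lambda^{\kappa/2}G_++\lambda^{-\kappa/2}G_-$. Then $r\to4\kappa\,G_+(0)\wedge G_-(0)$. These two vectors lie in different eigenspaces of $\Sigma(0)$, so one of the two terms is absent.
- If $\kappa=0$, then $\Sigma(0)$ is nilpotent and $\Psi=\Gamma(\lambda)(v+\frac14\log\lambda\,\Sigma(0)v)$, with $\Gamma$ entire and $\Gamma(0)=\mathrm{Id}$. Now $r\to\Sigma(0)v\wedge v$, which forces $\Sigma(0)v=0$.

So $\Psi$ has the stated form, with $\nu=\pm\kappa$. For generic $y$, the function $K(x,y)$ is then a nonzero multiple of $x^{\nu+1/2}(1+O(x^2))$. It lies in the domain of $H$, which identifies the boundary condition. ∎

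### 3.2 Flat potentials and inverted parabolas

**Lemma 3.** *Neither of the following can occur with $\omega>0$:*

(a) *as $x\to+\infty$, $V\to v<\mu$ and $e^{-\omega x}f(x)$ has a finite positive limit;*

(b) *$V=v-\omega^2x^2+g/x^2$, with either $I=(0,\infty)$ and $f=x^2$, or $I=\mathbb R$, $f=x$ and $g=0$.*

*Proof.* In case (a), let $H_t$ be the translate of $H$ with potential $V(x+t)$, extended by zero to $L^2(\mathbb R)$. As $t\to\infty$ it converges on test functions to $D=-\partial^2+v$.

In case (b), conjugate $H$ by $u\mapsto\sqrt t\,e^{-i\omega t^2x^2/2}u(tx)$. This gives
$$H_t=t^{-2}(-\partial^2+g/x^2)+D,\qquad D=v-i\omega(2x\partial_x+1).$$

In both cases test functions form a core for $D$, and $D$ has no eigenvalues. So $H_t\to D$ in the strong resolvent sense, and $\mathbf 1(H_t\le\mu)\to\mathbf 1(D\le\mu)$ strongly [15].

By (6), the commutator $[f,P]$ has rank at most two on every compact window. After normalizing $f$, this property passes to the limit. Use the coordinate $\tau=x$ in (a) and $\tau=\log x$ in (b). The limit of $f$ is then $e^{\beta\tau}$ with $\beta>0$. The limiting commutator has kernel $e^{\beta\tau'}h(\tau-\tau')$, where respectively
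$$h(z)=(e^{\beta z}-1)\frac{\sin kz}{\pi z}\quad(k>0),\qquad h(z)=(e^{\beta z}-1)\frac{e^{ikz}}{2\pi iz}\quad(k\in\mathbb R).$$
Finite rank makes the entire function $h$ an exponential polynomial. But an exponential polynomial that tends to zero as $z\to-\infty$ does so exponentially fast, and neither of these functions does. ∎

## 4. The inverted quartic potential

### 4.1 Finite $N$ solution

For $a>0$ and real $b$, let $H_{a,b}$ have a $\nu$-wall and the potential
$$V_N=\frac{\nu^2-\frac14}{x^2}+a^2x^6-2ab\,x^4+d\,x^2,\qquad d=b^2-(4N+2\nu)a .$$
We recall its solvable structure [7–9]. The functions $e_k=x^{2k+\nu+1/2}e^{-ax^4/4+bx^2/2}$ satisfy
$$H_{a,b}e_k=-4k(k+\nu)e_{k-1}-(4k+2\nu+2)b\,e_k+4a(k-N+1)e_{k+1}.$$
So the span of $e_0,\dots,e_{N-1}$ is invariant. Its nonzero elements have at most $N-1$ zeros, hence it is spanned by the $N$ lowest eigenfunctions. The $N$-fermion ground state is therefore (1), with $\lambda=x^2$ and $w=\lambda^\nu e^{-a\lambda^2/2+b\lambda}$.

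The substitution $x=iy$ turns $H_{a,b}$ into $-H_{a,-b}$ and exchanges their invariant subspaces. Thus the occupied levels of $H_{a,b}$ are $-\epsilon^N_k$, $0\le k<N$, where $\epsilon_0^N<\epsilon_1^N<\cdots$ are the levels of $H_{a,-b}$.

### 4.2 Correlation kernel for large $N$

Put $\eta=(N/2)^{-2/3}$, and choose integers $M=N(1-s\eta/2)+O(1)$. We use the following case of [3, Theorems 1.2 and 1.3, with Eq. (3.3)].

*Let $L_N$ be the kernel of the $N$-point ensemble with weight $\lambda^\nu e^{-M(\lambda-2)^2/2}$ on $(0,\infty)$. Locally uniformly on $(0,\infty)^2$,*
$$\eta L_N(\eta\lambda,\eta\xi)\to K^{\rm II}_{\nu,s}(\lambda,\xi)=\frac{\mathsf f(\lambda)\mathsf g(\xi)-\mathsf f(\xi)\mathsf g(\lambda)}{\pi(\lambda-\xi)}.\tag{11}$$
*Here $(\mathsf f,\mathsf g)$ solves a linear system associated with the Hastings–McLeod solution of $q''=sq+2q^3-\nu-\frac12$, and as $x\to+\infty$,*
$$\mathsf f(x^2)=x^{-1/2}\big(\cos\theta+O(1/x)\big),\qquad \mathsf g(x^2)=-x^{1/2}\big(\sin\theta+O(1/x)\big).\tag{12}$$

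Take $a=M\eta^2$ and $b=2M\eta$, and write $H_N=H_{a,b}$. By (11), its Fermi kernel $K_N$ converges to the right side of (5). Since $N^2\eta^3=4$,
$$a\to0,\qquad 2ab\to16,\qquad d\to-8s,$$
so $V_N\to V_{\nu,s}$ locally. This alone does not determine the boundary condition or the filling, so we follow the eigenfunctions.

*Occupied levels.* Write $\psi=y^{\nu+1/2}v$. The quadratic forms of $H_{a,-b}$ and $\tilde H$ become $\int(v'^2+Uv^2)y^{2\nu+1}dy$, with $U$ equal to
$$U_N=a^2y^6+2aby^4+dy^2\qquad\text{and}\qquad U_\infty=16y^4-8sy^2$$
respectively. We have $U_N\to U_\infty$ locally uniformly, and $U_N\ge(1-o(1))U_\infty-o(1)$ everywhere. The min–max principle, with test functions of bounded support for the upper bound, gives $\epsilon_k^N\to\epsilon_k$.

*No loss of mass.* Suppose that eigenvalues $E_N$ of $H_N$ converge to a finite $E$. We claim that the corresponding solutions $u=\phi^N_{E_N}$ converge to $\phi_E$ in $L^2(0,\infty)$. Convergence on bounded intervals follows from continuous dependence on the coefficients. For the tail, set
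$$J=x^{-3}\big(u'^2+(E_N-V_N)u^2\big)+3x^{-4}uu'+6x^{-5}u^2 .$$
The sextic term cancels in the derivative:
$$J'=\Big(-4ab+\frac{4d}{x^2}-\frac{6E_N}{x^4}+\frac{8\nu^2-32}{x^6}\Big)u^2 .$$
For large $N$, the right side is at most $-16u^2$ beyond a point independent of $N$. Since $J(\infty)=0$, we get $16\int_R^\infty u^2\le J(R)$ for large $R$.

As $N\to\infty$, $J(R)$ tends to the same expression for $\phi_E$ and $V_{\nu,s}$. That expression is $O(1/R)$, because $\phi_E=O(1/x)$ and $\phi_E'=O(x)$. This proves the claim.

*Completeness.* Let $H_*$ be the operator with potential (3) and a $\nu$-wall whose boundary condition at infinity is satisfied by $\phi_{-\epsilon_0}$. Its spectrum is discrete.

Label the levels $E_j^N$ of $H_N$ increasingly, so that $E^N_{-k}=-\epsilon_k^N$. Along a subsequence, each $E_j^N$ has a limit $E_j\le+\infty$. For finite $E_j$, the normalized eigenfunctions $u_j^N$ converge in $L^2$ to $u_j=\phi_{E_j}/\|\phi_{E_j}\|$. These limits are orthonormal, so the finite $E_j$ are strictly increasing.

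By Green's identity, orthogonality to $u_0$ means that the Wronskian of $u_j$ and $u_0$ vanishes at infinity. So each $u_j$ is an eigenfunction of $H_*$. In particular, only finitely many $E_j$ lie in any bounded set.

For $\chi\in C_c^\infty(0,\infty)$,
$$\sum_{|E_j^N|>\Lambda}|\langle \chi,u_j^N\rangle|^2\le\frac{\|H_N\chi\|^2}{\Lambda^2}\le\frac{C_\chi}{\Lambda^2}.$$
We can therefore pass to the limit in Parseval's identity and in the sum over occupied states:
$$\|\chi\|^2=\sum_{E_j<\infty}|\langle \chi,u_j\rangle|^2,\qquad \lim_N\langle \chi,K_N\chi\rangle=\sum_{j\le0}|\langle \chi,u_j\rangle|^2 .$$
The first identity shows that the finite $E_j$ exhaust the spectrum of $H_*$. The second gives (5), as the kernel of $\mathbf 1(H_*\le-\epsilon_0)$.

*The phase.* Choose $y$ with $\mathsf f(y^2)\ne0$. By (12), the kernel (5) is a nonzero multiple of $x^{-1}(\sin\theta+O(1/x))$ as $x\to\infty$. It lies in the domain of $H_*$, so $H_*=H_{\nu,s}$. This proves Theorem 1. ∎

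## 5. Classification of infinite Fermi seas

The first three kernels in the table are the classical limits of the Gaussian and Laguerre ensembles [1, 4, 16]. With (5) and (11), this proves (C)⇒(A). Appendix B proves (A)⇒(B). We now assume (B) and prove (C).

### 5.1 Reduction to cubic and quartic potentials

By Lemma 2(c), an oscillatory endpoint is infinite, and we take it to be $+\infty$. If $f$ has a finite limit $f_\infty$ there, replace $f$ by $1/(f_\infty-f)$. Then $f\to+\infty$ and $\int^\infty d\lambda/\sqrt p=\infty$, so $\deg p\le2$.

Suppose $\deg p=2$. Then $f\sim Ce^{\omega x}$, and $V$ is a rational function of $f$. Oscillation excludes $V\to+\infty$, and (2) excludes $V\to-\infty$. Hence $V=v+O(e^{-\omega x})$, and oscillation requires $v<\mu$. This contradicts Lemma 3(a).

So $\deg p\le1$. After affine changes of $x$ and $f$, Lemma 2(a) at the left endpoint leaves two cases:
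$$I=\mathbb R,\quad f=x,\quad V=c-\det\Sigma(x);$$
$$I=(0,\infty),\quad f=x^2,\quad V=c-\frac{1+\det\Sigma(x^2)}{4x^2}.$$
In the second case the origin is a $\nu$-wall, by Lemma 2(d).

Let $\delta=\deg\det\Sigma\le4$. If $\delta\le1$, we obtain the first three rows of the table. If $\delta\ge2$, oscillation makes the leading coefficient of $\det\Sigma$ positive. Lemma 3(b) then excludes $\delta=2$. Lemma 2(b), applied at infinity through (10), excludes $\delta=4$.

It remains to treat $\delta=3$. The coefficient of $\lambda^2$ in $\Sigma$ is now nonzero and nilpotent. A constant change of basis of determinant $\pm1$ gives
$$\Sigma=\begin{pmatrix}\alpha&\beta\\-\gamma&-\alpha\end{pmatrix},\qquad \beta=\lambda^2+O(\lambda),\qquad\gamma=\gamma_1\lambda+\gamma_0,\quad\gamma_1>0.$$
A further unipotent change of basis makes $\alpha$ constant. In this basis $\Sigma\Psi\wedge\Psi=\gamma\Psi_1^2+2\alpha\Psi_1\Psi_2+\beta\Psi_2^2$ is positive for large $\lambda$. Since $K(x,x)\ge0$, the determinant was $+1$, and (9) still holds.

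For a real solution on the negative axis, put $X=\gamma_1|\lambda|\Psi_1^2$ and $Y=\lambda^2\Psi_2^2$. As $\lambda\to-\infty$,
$$r=Y-X+O\Big(\frac{X+Y}{|\lambda|}\Big),\qquad \lambda r'-r=Y+O\Big(\frac{X+Y}{|\lambda|}\Big).\tag{13}$$

### 5.2 The cubic potential on the line

Here $r=K(x,x)\ge0$. Far to the left, (13) gives $X\le2Y$, hence $Y>0$ and $\lambda r'>0$. So $K(x,x)$ is strictly decreasing there.

On the other hand, the spectrum is discrete and $V\to+\infty$ as $x\to-\infty$. On a half-line $(-\infty,x_0]$ where $V>\mu$, the square of each occupied eigenfunction is convex and integrable, hence nondecreasing. The same holds for their sum $K(x,x)$. This case is therefore impossible.

### 5.3 The inverted quartic potential on the half-line

After a dilation and a shift of energy, $V=V_{\nu,s}$. The spectrum is discrete, but the boundary condition at infinity and the filling are still unknown. Write $K(x,y)=(xy)^{\nu+1/2}\mathcal K(x^2,y^2)$. Then
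$$\mathcal K(\lambda,\xi)=2\,\frac{G(\lambda)\wedge G(\xi)}{\lambda-\xi}=\sum_{E\ \rm occupied}\frac{F_E(\lambda)F_E(\xi)}{\|\phi_E\|^2}.\tag{14}$$
The series converges locally uniformly on $\mathbb C^2$ (Appendix A), so (14) also holds for negative arguments.

*Every occupied level is some $-\epsilon_k$.* On the negative axis take $\Psi=|\lambda|^{\nu/2}G$, which solves the same system. By (14),
$$R:=r/\lambda=2|\lambda|^\nu\mathcal K(\lambda,\lambda)\ge0 .$$
Far to the left, the first relation in (13) gives $X\le2(|r|+Y)$. The second then gives
$$\lambda^2R'=\lambda r'-r\ge-C|r|/|\lambda|=-CR .$$
Since $\lambda^{-2}$ is integrable at $-\infty$, $R$ is bounded there.

For an occupied level $E$, (14) now shows that $\psi_E(y)=y^{\nu+1/2}F_E(-y^2)$ is $O(y^{1/2})$ at infinity. This function solves $\tilde H\psi_E=-E\psi_E$, and any solution that is not square integrable at infinity grows faster than every power. So $\psi_E$ is a bound state of (4), and $E=-\epsilon_k$ for some $k$.

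*The level $-\epsilon_0$ is occupied.* For $z<0$ put $k_z(x)=x^{\nu+1/2}\mathcal K(x^2,z)$. By (14), $k_z\in L^2(0,\infty)$ and $\langle k_z,k_w\rangle=\mathcal K(z,w)$. Also $k_z\ne0$, since $G(z)\ne0$ and the direction of $G$ is not constant.

Suppose $\mathcal K(z,w)=0$ for distinct $z,w<0$. Then $G(z)=tG(w)$ with $t\ne0$, and
$$0=\langle k_z,k_w\rangle=t\int_0^\infty\frac{x^2-w}{x^2-z}\,k_w(x)^2\,dx\ne0 .$$
Hence $\mathcal K$ has no zero on the negative quadrant. It is positive on the diagonal, so it is positive on the whole quadrant.

Let $\psi>0$ be the ground state of (4). Then
$$0<\int_0^\infty\psi(y)\,y^{\nu+1/2}\mathcal K(-y^2,-1)\,dy=\sum_{E\ \rm occupied}\frac{F_E(-1)}{\|\phi_E\|^2}\,\langle\psi,\psi_E\rangle .$$
The exchange of sum and integral is justified by Cauchy–Schwarz, the bound on $R$, and dominated convergence. Every term with $E\ne-\epsilon_0$ vanishes by orthogonality. So $-\epsilon_0$ is occupied, and it is the last occupied level.

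In particular $\phi_{-\epsilon_0}$ satisfies the boundary condition at infinity, so $H=H_*=H_{\nu,s}$. This proves Theorem 2. ∎

## 6. Conclusion

Under (2) and with separated boundary conditions, infinite one-dimensional Fermi seas and limits of unitary ensembles share exactly four families of kernels. The two soft/hard crossovers play different roles. The fermionic one, $K_1^\ell$, is not a limit of unitary ensembles. The random matrix one is a Fermi sea, whose occupied levels are those of the quartic oscillator with the sign reversed.

Assumption (2) was used only to discard potentials that fall exponentially. The prolate operator of [11] suggests that these give further families. We have not classified them, nor treated coupled boundary conditions or positive temperature.

## Appendix A. Convergence of the eigenfunction expansions

The expansion theorem [13] gives $K(x,y)=\int_{E\le\mu}u(x)u(y)\,d\varrho(u)$, where $u$ runs over real solutions of $-u''+Vu=Eu$. The integral $\int(1+E^2)^{-1}u(x)^2d\varrho$ is the squared norm of a Green function, so it is locally bounded in $x$.

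On a compact subinterval and for sufficiently negative $E$, we have $(u^2)''\ge|E|u^2$. Hence
$$u(x+t)^2+u(x-t)^2\ge2u(x)^2\cosh\big(t\sqrt{|E|}\big).$$
Integrating over small $t$ shows that $\int_{E\le\mu}(1+|E|)^n\sup_{I'}u^2\,d\varrho<\infty$ for every $n$ and every compact $I'\subset I$. The differential equation gives the same bounds for $u'$ and $u''$. The properties of $K$ stated in Section 2.1 follow.

For (14), the function $v(x)=F_E(x^2)$ solves
$$v(x)=1+\int_0^xt^{-2\nu-1}\int_0^t\tau^{2\nu+1}\big(U(\tau)-E\big)v(\tau)\,d\tau\,dt ,$$
with $U=-16x^4-8sx^2$. Let $j(z)=\Gamma(\nu+1)(2/z)^\nu I_\nu(z)$, which increases for $z>0$, and let $C$ bound $|U|$ on the disc $|x|\le2L$. Iterating along rays gives, for sufficiently negative $E$,
$$\sup_{|x|\le L}|v(x)|\le j\big(L\sqrt{|E|+C}\big)\le j\big(2L\sqrt{|E|-C}\big)\le v(2L).$$
Thus, apart from finitely many terms, the series (14) is dominated on $|\lambda|,|\xi|\le L^2$ by the convergent series for $\mathcal K(4L^2,4L^2)$.

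## Appendix B. Limits of unitary ensembles

By the Christoffel–Darboux formula, a unitary ensemble written in the variable $x$ has a real symmetric kernel $K_n$ of the form (6). For any four points, the numbers $m_{ij}=(f(x_i)-f(x_j))K_n(x_i,x_j)$ therefore satisfy
$$m_{12}m_{34}-m_{13}m_{24}+m_{14}m_{23}=0.\tag{15}$$

Under (A), the positive semidefinite matrices $K_n(x_i,x_j)$ are bounded, and any limit point has the same principal minors as $K(x_i,x_j)$. Real symmetric matrices with equal principal minors are conjugate by a diagonal matrix of signs [17]. Such a conjugation preserves (15), so (15) holds for $K$. Fixing $x_3,x_4$ with $m_{34}\ne0$ and solving for $m_{12}$ gives (6).
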